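# Sub-Nyquist Unlimited Sensing with Fixed Noise and Outliers: Dynamic Range $A$ from $\mathrm{poly}(K)\log A$ Modulo Samples and a Random Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding modulo samples one at a time, using several thresholds, requires a precision that grows with the input. We show that for sums of sinusoids, one threshold and a fixed precision suffice. For each $K$ and $0<\gamma<1/2$, there are a set $\Omega$ of aliased frequencies of measure at least $1-\gamma$ and a number $Q$, polynomial in $K/\gamma$, with the following property. Take $N\ge Q\log A$ uniform samples of two real sums of $K$ exponentials, with aliased frequencies in $\Omega$ and peaks at most $A\ge2$ times the folding threshold $\lambda$. If the samples differ by at least $\lambda$ somewhere, then they differ modulo $2\lambda$ by at least $\lambda/Q$ in at least $N/Q$ places. Neither $\Omega$ nor $Q$ depends on $A$, and no frequency separation is assumed.

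These signals can therefore be recovered under a fixed level of adversarial noise and a fixed fraction of arbitrary errors. They can also be recovered from dithered one-bit samples at any fixed Gaussian noise level. Both cases use $O(\log A)$ samples, and this order is optimal. Any given signal without a DC term qualifies with high probability if the sampling rate is drawn at random below its lowest frequency. The guarantees are information-theoretic: the decoders use exhaustive search, and the constants are not optimized.

**Index Terms.** Geometry of numbers, one-bit quantization, robust recovery, spectral estimation, sub-Nyquist sampling, unlimited sampling.

## I. Introduction

Sub-Nyquist spectral estimation seeks the parameters of a real signal

$$g(t)=\sum_{k=0}^{K-1}c_ke^{\jmath\omega_kt}\tag{1}$$

from samples taken far more slowly than the signal oscillates. When strong and weak tones coexist, the range and resolution of the analog-to-digital converter (ADC) become a second bottleneck.

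**The Unlimited Sensing Framework.** The Unlimited Sensing Framework (USF) [1] folds the input into $[-\lambda,\lambda)$ before digitizing it. Guo, Zhu and Bhandari [2] combined this with undersampling. They use four channels, with two thresholds in irrational ratio and a delay, to recover (1) from $6K+4$ noiseless samples.

Their hardware has 6-bit resolution, an SNR near 19 dB and imperfect folds. They demonstrate recovery up to about $9\lambda$, and they ask for robustness guarantees and fewer channels. The gap between their theorem and their hardware raises a basic question: *is the dynamic range still unlimited when the quality of the converter is held fixed?*

**Related Works.** The single-channel methods for (1) in [3], [4] use oversampling. The single-channel multiband theorem in [5] allows undersampling, but assumes known carriers and an initial segment without folds.

Methods with several thresholds [2], [6] rest on the Chinese remainder principle, which trades range against error tolerance [7]. For two thresholds used sample by sample, the tolerance is $O(\lambda/A)$ at amplitude $A\lambda$ (see Section IV).

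For bandlimited signals, Romero and Shafkulovska [8] relate stability to a shortest-vector problem. They prove instability without an energy bound, and stability with a constant that depends on such a bound. Lattice methods also unfold Gaussian vectors [9], including spiked models with a random direction [10]. Dithered one-bit modulo quantization was studied by Boufounos [11] for independent random projections.

We know of no earlier guarantee for uniform sub-Nyquist samples of (1) in which both the noise level and the fraction of outliers are independent of $A$.

**Technical Challenges and Motivation.** The classical tool, going back to Pisot [12], is an integer filter that nearly annihilates the signal. Such a filter commutes with folding. However, its length or its coefficients must in general grow with $A$, which causes two problems.

- The filter amplifies noise by a factor that grows with $A$.
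- One bad sample in its support spoils its output.

A union bound over amplitudes does not solve this either. A tone of amplitude $A$ has about $A^2$ distinguishable complex amplitudes, and there is only one real frequency to average over.

**Contributions.**

- **C1. Distance.** For aliased frequencies in one fixed set of measure at least $1-\gamma$, the folded samples form a code of length $\mathrm{poly}(K/\gamma)\log A$ and relative distance $1/\mathrm{poly}(K/\gamma)$ (Theorem 1).
- **C2. Robustness.** On that set, recovery tolerates fixed adversarial noise with a fixed fraction of outliers (Theorem 2). It also tolerates dithered one-bit quantization with Gaussian noise of any fixed variance (Theorem 3).
- **C3. Sub-Nyquist acquisition.** With high probability, a slow random clock extends these guarantees to any given signal without a DC term. Two delayed streams with the same threshold then determine the true frequencies despite outliers, if the remaining samples are exact (Theorem 4).

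Section IV shows that the factor $\log A$, the exclusion of some frequencies, and polynomial growth in $K$ are all necessary.

**Notation.** Let $\mathbb I_N=\{0,\dots,N-1\}$. The map $\mathscr M_\lambda$ reduces modulo $2\lambda$ into $[-\lambda,\lambda)$, and $\langle x\rangle$ is the distance from $x$ to $\mathbb Z$. For sequences, $\|\cdot\|_\infty$ is the maximum over $\mathbb I_N$.

The unit circle $\mathbb T$ carries normalized arc measure $\mu$. A disc of radius $\rho$ meets $\mathbb T$ in measure at most $\rho$.

For a polynomial $h=\sum h_nx^n$, write $\|h\|_2^2=\sum|h_n|^2=\int|h|^2d\mu$, and $h\cdot d=\sum h_nd[n]$ for a sequence $d$. The Mahler measure of $f=a\prod(x-\theta)$ is $M(f)=|a|\prod\max(1,|\theta|)$. It is multiplicative and satisfies $M(f)\le\|f\|_2$.

The covolume of a lattice $E$ in its span is $\det E$. The letter $C$ denotes absolute constants that may change between occurrences.

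## II. Sub-Nyquist Unfolding at a Fixed Noise Level

**Problem Statement.** We observe

$$y[n]=\mathscr M_\lambda\big(g(nT)+w[n]\big),\qquad n\in\mathbb I_N,\tag{2}$$

where $w$ collects all distortions. The goal is to recover $g[n]=g(nT)$ without knowing its frequencies.

**Mathematical Model of the Sensing Pipeline.** Sampling replaces $\omega_k$ by the *node* $u_k=e^{\jmath\omega_kT}$. For $\Omega\subset\mathbb T$, let $\mathcal E_r(\Omega)$ be the set of real sequences

$$d[n]=\sum_{k\in\mathbb I_r}a_ku_k^n,\qquad a_k\in\mathbb C,\quad u_k\in\Omega,\quad n\in\mathbb Z.$$

Repeated nodes and zero coefficients are allowed. This class is closed under shifts. It is also closed under reversal, since $d[-n]=\sum\overline{a_k}u_k^n$. Our signal class is

$$\mathcal G=\{g\in\mathcal E_K(\Omega):\|g\|_\infty\le A\lambda\}.$$

**Overview of the Strategy.** Two signals can be confused when their difference is large but folds to something small. We call such a difference a *ghost*. We first count ghosts and then delete their frequencies. This plan follows the Erdős–Kahane argument for Bernoulli convolutions [13]. That argument relies on exponential growth, which is absent on $\mathbb T$, so the count needs a different method:

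1. Most nodes stay away from the roots of integer polynomials of small Mahler measure.
2. For such nodes, the lattice of possible fold patterns has no dense sublattice.
3. A reverse Minkowski inequality then shows that this lattice has few short vectors.
4. A small family of these lattices accounts for all choices of frequencies.
5. Each fold pattern of a large ghost nearly fixes one of its nodes, so little measure has to be deleted.

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $K\ge1$, $0<\gamma<1/2$ and $Q=(2K/\gamma)^{C_0}$. There is a Borel set $\Omega\subset\mathbb T$, depending only on $K$ and $\gamma$, with $\mu(\Omega)\ge1-\gamma$, such that for all $\lambda>0$, $A\ge2$, $N\ge Q\log A$ and $g,g'\in\mathcal G$,*

$$\#\Big\{n\in\mathbb I_N:\ \big|\mathscr M_\lambda(g[n]-g'[n])\big|\ge\tfrac1Q\min\big(\lambda,\|g-g'\|_\infty\big)\Big\}\ge\frac NQ.\tag{3}$$

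The proof occupies the rest of this section. Normalize $2\lambda=1$ and put

$$r=2K,\qquad J=20r^3,\qquad R=2rJ,\qquad \eta=\frac1{200R}.$$

Call a positive number *moderate* if both it and its reciprocal are at most $(2K/\gamma)^C$.

### A. Most Nodes Avoid the Roots of Small Polynomials

We start with a form of Mahler's discriminant argument [14].

**Lemma 1.** *Let $F\in\mathbb Z[x]$ have degree $n$ and distinct roots. If $t\ge2$ of them lie in a closed disc of radius $\rho$, then*

$$t(t-1)\log\frac{t}{12n\rho}\le n\log n+2n\log M(F).$$

*Proof.* Let $a$ be the leading coefficient. List the $t$ roots first, as $\theta_0,\dots,\theta_{t-1}$, in order of nondecreasing modulus. The discriminant is a nonzero integer, so $|a|^{n-1}|\det(\theta_i^k)_{i,k\in\mathbb I_n}|\ge1$.

For $1\le i<t$, replace row $i$ by its divided difference at $\theta_0,\dots,\theta_i$. This extracts a factor of modulus at most $(2\rho)^{t(t-1)/2}$. The new entries in row $i$ are at most $\binom ni\max(1,|\theta_i|)^{n-1}$. Hadamard's inequality gives

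$$1\le(2\rho)^{t(t-1)/2}\,n^{n/2}M(F)^{n-1}\prod_{i=1}^{t-1}(en/i)^i.$$

Since $(t/i)^i\le e^{t/e}$ and $e^{1+2/e}<6$, the last product is at most $(6n/t)^{t(t-1)/2}$. ∎

**Lemma 2.** *There are a moderate $\delta\le\eta$ and a Borel set $\Omega_0$ with $\mu(\Omega_0)\ge1-\gamma/4$ such that*

$$\sum_{f(\theta)=0}\log^+\frac{\delta}{|u-\theta|}\le40\eta\deg f\tag{4}$$

*for all $u\in\Omega_0$ and all nonzero $f\in\mathbb Z[x]$ with $\log M(f)\le\delta$. Roots are counted with multiplicity.*

*Proof.* Such an $f$ is monic up to sign, and its irreducible factors obey the same Mahler bound. Both sides of (4) are additive over factors. So assume that $f$ is monic and irreducible of degree $m$. Let $m_1$ be a sufficiently large moderate integer, and put $\delta=\gamma/(32m_1^4)$.

*i) Small degrees, $m<m_1$.* Blanksby and Montgomery [15] proved that a monic irreducible $f$ with $M(f)\le1+1/(52m\log6m)$ is either $x$ or cyclotomic. Our $f$ meets this bound. A root of unity of degree below $m_1$ has order at most $2m_1^2$, so there are at most $4m_1^4$ of them. Delete their $\delta$-neighborhoods. This costs measure at most $\gamma/8$ and makes the left side of (4) zero.

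*ii) Large degrees, distant roots.* Let $m\ge m_1$, and list the numbers $-\log|u-\theta|$ as $\tau_1\ge\dots\ge\tau_m$. For $t\ge2$, Lemma 1 gives

$$\tau_t\le\log\frac{12m}t+\frac{2m\log m}{t(t-1)}.$$

Since $\sum_{t\ge1}\log^+(a/t)\le a$ for $a>0$,

$$\sum_{t>m^{1/4}}(\tau_t+\log\delta)^+\le12\delta m+4m^{3/4}\log m\le13\eta m.$$

*iii) Large degrees, nearby roots.* Fix $m\ge m_1$ and $t\le m^{1/4}$, and put $\rho=e^{-16\eta m/t^2}$. Cut $\mathbb T$ into at most $8/\sqrt\rho$ arcs of length at most $\sqrt\rho$.

Suppose that $m$ distinct polynomials of the kind considered each have $t$ roots within $\rho$ of the same arc. Their product has degree $m^2$, distinct roots, and $\log M\le\eta m$. It has $mt$ roots in a disc of radius $2\sqrt\rho$. Lemma 1 yields

$$\tfrac12m^2t^2\Big(\frac{8\eta m}{t^2}-\log 24m\Big)\le2m^2\log m+2\eta m^3.$$

The left side is at least $4\eta m^3-\frac12m^{5/2}\log24m$, which is a contradiction for $m\ge m_1$.

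Each arc therefore has fewer than $m$ such polynomials, with fewer than $m^2$ roots in total. So the set of $u$ for which some $f$ has $\tau_t\ge16\eta m/t^2$ has measure at most $8m^2\sqrt\rho$. Delete these sets for all $m$ and $t$. The cost is at most

$$\sum_{m\ge m_1}8m^{9/4}e^{-8\eta\sqrt m}\le\gamma/8.$$

For the remaining $u$, the indices $t\le m^{1/4}$ contribute at most $16\eta m\sum t^{-2}<27\eta m$ to (4). ∎

### B. The Lattice of Fold Patterns Has No Dense Sublattice

For an amplitude scale $D\ge2$, put

$$\beta=\eta\delta,\qquad L=L(D)=2\lceil800R\beta^{-2}\log D\rceil.$$

We say that $D$ is *large* if $\log D$ exceeds a suitable moderate number. Any fixed inequality of the form $a\log L\le\log D$, with $a$ moderate, holds for large $D$.

For a finite set $X\subset\mathbb T$, define a Euclidean norm on real polynomials, and its dual on $\mathbb R^L$, by

$$\|h\|_X^2=\|h\|_2^2+D^6\sum_{u\in X}|h(u)|^2,\qquad \|z\|_X^*=\max_{\deg h<L,\ \|h\|_X\le1}h\cdot z.$$

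Multiplication by $x$ is an isometry of $\|\cdot\|_X$, and $\|z\|^*_X\le\|z\|_2$.

**Lemma 3.** *Let $D$ be large, and let $X\subset\Omega_0$ have between $1$ and $rJ$ points. In the norm $\|\cdot\|_X^*$, every sublattice of $\mathbb Z^L$ of rank $m$ has covolume at least $e^{-m}$.*

*Proof.* Let $\mathcal Z_n$ be the lattice of integer polynomials of degree below $n$, with norm $\|\cdot\|_X$. Put $b_n=\log\det\mathcal Z_n$. The form $\sum_{u\in X}|h(u)|^2$ has rank at most $R$ and trace at most $nR/2$. Hence, for $n\le L$,

$$0\le b_n\le\tfrac R2\log(1+LD^6)\le B:=4R\log D.$$

Note that $L\ge400B/\beta^2$. The increment $b_{n+1}-b_n$ is the logarithm of the least norm of a real monic polynomial of degree $n$. This is nonincreasing in $n$, so $b_n$ is concave, with $b_0=0$.

*i) The obstruction is a single polynomial.* We use the canonical filtration method [16]. The function $\phi(E)=\log\det E-\operatorname{rank}E$ is submodular:

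$$\phi(E+E')+\phi(E\cap E')\le\phi(E)+\phi(E').$$

Let $E_n$ be a minimizer of $\phi$ of largest rank among the sublattices of $\mathcal Z_n$. It is saturated, meaning that it contains every integer polynomial in its span. Put $m_n=n-\operatorname{rank}E_n$. Comparison with $\mathcal Z_n$ gives

$$0\le\log\det E_n\le b_n-m_n.\tag{5}$$

In particular, $m_n\le B$.

Let $E$ be $E_n$ or $xE_n$. Every sublattice of $E$ has $\phi$-value at least $\phi(E)$. Submodularity then gives $\phi(E+E_{n+1})\le\phi(E_{n+1})$. By maximality and saturation,

$$E_n+xE_n\subset E_{n+1}.$$

For $L/2\le n<L$ we have $E_n\ne0$, so $E_n+xE_n$ has larger rank than $E_n$. Thus $m_{n+1}\le m_n$. Since $L/2>B$, some $n$ in this range has $m_{n+1}=m_n$. Fix this $n$, and write $m=m_n$ and $k=n-m$. We will show that $m=0$.

The rational span $V$ of $E_n$ has $\dim V=k$ and $\dim(V+xV)=k+1$. This forces $V=f\,\mathbb Q[x]_{<k}$ for some $f$ (compare [17]). Indeed, for $k\ge2$, the space $V'=\{p\in V:xp\in V\}$ has dimension $k-1$ and satisfies $V'+xV'=V$, so induction applies.

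Taking $f\in\mathbb Z[x]$ primitive, Gauss's lemma gives $E_n=f\mathcal Z_k$, with $\deg f\le m$. Each Gram–Schmidt vector of the basis $f,xf,\dots,x^{k-1}f$ is $f$ times a monic polynomial, so its norm is at least $M(f)$. By (5),

$$\log M(f)\le B/k\le4B/L\le\delta.$$

Hence Lemma 2 applies to $f$.

*ii) Flattening $f$.* Suppose that $m\ge1$. For each root $\theta$ of $f$, put $\theta^*=\overline\theta$ if $|\theta|\le1$, and $\theta^*=1/\theta$ otherwise. Then $|f(x)|=M(f)\prod|1-\theta^*x|$ on $\mathbb T$. Define the real polynomial

$$q(x)=\prod_\theta\big(1-(1-\beta)\theta^*x\big).$$

For $|\zeta|\le1$,

$$\frac{|1-\zeta|}{|1-\zeta|+\beta}\le\frac{|1-\zeta|}{|1-(1-\beta)\zeta|}\le\frac1{1-\beta}\le e^{2\eta}.$$

For $u\in X$, we have $|1-\theta^*u|\ge|u-\theta|/2$, because $|\theta|\le M(f)\le2$. Moreover,

$$\log\Big(1+\frac{2\beta}{|u-\theta|}\Big)\le2\eta+\log^+\frac\delta{|u-\theta|}.$$

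Together with (4), these bounds give

$$\min_X|f/q|\ge e^{-44\eta m}\max_{\mathbb T}|f/q|.$$

Let $p$ be the Taylor polynomial of $1/q$ of order $\ell=\lceil48m/\beta^2\rceil$. On $|x|=1+\beta/2$ we have $|1/q|\le(2/\beta)^m$, and on $\mathbb T$ we have $|q|\le2^m$. Cauchy's estimate gives, on $\mathbb T$,

$$|pq-1|\le(4/\beta)^{m+1}(1+\beta/2)^{-\ell}\le\eta.$$

So the real polynomial $F=fp$ satisfies

$$\nu:=\frac{\min_X|F|}{\max_{\mathbb T}|F|}\ge e^{-47\eta m},\qquad\text{and hence}\qquad R\log\nu\ge-\frac m4.\tag{6}$$

*iii) Comparing volumes.* For a finite-dimensional space $U$ of real polynomials, let $\xi_i$ be the eigenvalues on $U$ of the form $D^6\sum_{u\in X}|h(u)|^2$ relative to $\|h\|_2^2$. At most $R$ of them are nonzero. Put

$$v(U)=\tfrac12\sum_i\log(1+\xi_i).$$

This is the logarithm of the ratio of the volumes on $U$ defined by $\|\cdot\|_X$ and $\|\cdot\|_2$.

By the min–max principle, $v$ is monotone in $U$. Multiplying $h$ by $F$ multiplies its Rayleigh quotient by at least $\nu^2$. Therefore $v(FU)\ge v(U)+R\log\nu$.

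Put $k'=k-\ell$, so that $k'\ge n-50m/\beta^2>0$. The real span of $E_n$ contains $F\,\mathbb R[x]_{<k'}$, and $E_n$ has covolume at least $1$ in $\|\cdot\|_2$. Using (6) and concavity,

$$\log\det E_n\ \ge\ b_{k'}-\frac m4\ \ge\ b_n-\frac{50mB}{\beta^2n}-\frac m4\ \ge\ b_n-\frac m2.$$

This contradicts (5). Hence $m=0$, so $m_L=0$, and $\mathcal Z_L$ minimizes $\phi$ among its sublattices.

*iv) Duality.* The lattice $(\mathbb Z^L,\|\cdot\|_X^*)$ is dual to $\mathcal Z_L$. If $W$ is a saturated sublattice with annihilator $W^\perp\subset\mathcal Z_L$, then

$$\det W=\det W^\perp/\det\mathcal Z_L\ge e^{-\operatorname{rank}W}.$$

Any other sublattice has larger covolume than its saturation. ∎

### C. Counting Short Vectors

The reverse Minkowski theorem of Regev and Stephens-Davidowitz [18] counts short vectors in lattices without dense sublattices; see also [19]. We need a version at the exponential scale with no logarithmic loss in the dimension. The proof below is theirs, with Pisier's covering theorem [20] replacing their convex-geometric estimate.

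**Lemma 4.** *There are absolute constants $C_1,a_0>0$ with the following property. If a lattice $\Gamma$ has rank $n$ and all its sublattices have covolume at least $1$, then*

$$\#\{z\in\Gamma:\|z\|\le a\sqrt n\}\le\exp(C_1a^{1/4}n),\qquad0<a\le a_0.$$

*Proof.* Let $\mathsf G_s$ be the centered Gaussian measure with covariance $s^2I$, and let $\mathcal V(\Gamma)$ be the Voronoi cell. A lattice is *stable* if it satisfies the hypothesis and has covolume $1$. We use the following facts from [18, Sections 2–4].

- **(a)** For a saturated $\Gamma'\subset\Gamma$, we have $\mathsf G_s(\mathcal V(\Gamma))\ge\mathsf G_s(\mathcal V(\Gamma'))\,\mathsf G_s(\mathcal V(\Gamma/\Gamma'))$.
- **(b)** A lattice satisfying the hypothesis has a filtration whose quotients are stable lattices dilated by factors at least $1$.
- **(c)** The stable lattices of rank $n$ form a compact set. One on the boundary has a nonzero proper saturated sublattice $\Gamma'$ such that $\Gamma'$ and $\Gamma/\Gamma'$ are both stable.
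- **(d)** If $\Gamma$ locally minimizes $\mathsf G_s(\mathcal V(\Gamma))$ among lattices of covolume $1$, then $\mathcal V(\Gamma)$ has the largest $\mathsf G_s$-measure among its volume-preserving linear images. This combines their derivative formula with a theorem of Bobkov.

Pisier's theorem states that every symmetric convex body in $\mathbb R^n$ has a linear image $\mathcal K$ with the following property. For each $t\ge1$, at most $e^{Cn/t}$ translates of $t\mathcal K$ cover the unit ball $\mathcal B$, and at most $e^{Cn/t}$ translates of $t\mathcal B$ cover $\mathcal K$.

Taking $t=1$ gives $\operatorname{vol}(\mathcal K)^{-1/n}\ge c\sqrt n$, with $c>0$ absolute. Let $\mathcal K'$ be the dilate of $\mathcal K$ of volume $1$. Taking $t=s^{-1/2}$ shows that $e^{Cn\sqrt s}$ translates of $\mathcal K'$ cover the ball of radius $c\sqrt{ns}$.

By Markov's inequality, that ball has $\mathsf G_s$-measure at least $1-s/c^2$. By Anderson's inequality, no translate of $\mathcal K'$ has larger measure than $\mathcal K'$. So, for $s$ below an absolute constant,

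$$\mathsf G_s(\mathcal K')\ge e^{-C'n\sqrt s},\tag{7}$$

with $C'$ absolute.

We claim that $\mathsf G_s(\mathcal V(\Gamma))\ge e^{-C'n\sqrt s}$ for every stable $\Gamma$. For $n=1$ this is (7). For $n>1$, take a minimizer over the compact set in (c). At an interior point, use (d) and (7). At a boundary point, use (c), (a) and induction. By (b) and (a), the claim extends to every $\Gamma$ in the lemma.

Finally, the translates of $\mathcal V=\mathcal V(\Gamma)$ tile space, and $\mathcal V$ is symmetric. Therefore

$$1=\sum_{z\in\Gamma}\mathsf G_s(\mathcal V+z)\ge\mathsf G_s(\mathcal V)\sum_{z\in\Gamma}e^{-\|z\|^2/(2s^2)}.$$

The count in the lemma is thus at most $\exp\big(C'n\sqrt s+a^2n/(2s^2)\big)$. Take $s=\sqrt a$. ∎

### D. Handling Unknown Frequencies

The coefficients of a difference can be huge even when its samples are small. We therefore measure its size by

$$\operatorname{amp}(d)=\max_{n\in\mathbb I_r}|d[n]|.$$

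A *dyadic arc* is one of the half-open arcs obtained by repeatedly bisecting $\mathbb T$. Let $\Omega_1$ consist of the points all of whose dyadic arcs are at least half filled by $\Omega_0$. The maximal arcs that fail this condition are disjoint, so $\mu(\Omega_1)\ge1-\gamma/2$.

**Lemma 5.** *For large $D$, there is a family of at most $D^{1/(4r^2)}$ nonempty sets $X\subset\Omega_0$, each with at most $rJ$ points, with the following property. Every $d\in\mathcal E_r(\Omega_1)$ with $\operatorname{amp}(d)\le D$, restricted to $\mathbb I_L$, satisfies $\|d\|_X^*\le1/10$ for some $X$ in the family.*

*Proof.* Use the dyadic arcs of length $\rho\in(\frac12D^{-4/J},D^{-4/J}]$. There are at most $D^{5/J}$ of them. In each arc that meets $\Omega_1$, greedily choose $J$ points of $\Omega_0$ at mutual distance at least $\rho/(8J)$. For each $r$-tuple of such arcs, let $X$ consist of their chosen points. This gives at most $D^{5r/J}=D^{1/(4r^2)}$ sets.

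Given $d$, take the arcs containing its nodes $u_0,\dots,u_{r-1}$. Let $\deg h<L$ and $\|h\|_X\le1$, so that $|h|\le D^{-3}$ on $X$. Let $\mathcal U$ be the union of the closed discs of radius $\rho$ about the $u_k$.

On the disc about $u_k$, interpolate $h$ at the $J$ points chosen in the arc of $u_k$. The Lagrange basis polynomials are at most $(16J)^J$ there. The divided difference in the remainder is at most $L^{J+1}(1+\rho)^L\le3L^{J+1}$, since $L\rho\le1$. Consequently,

$$\max_{\mathcal U}|h|\le J(16J)^JD^{-3}+3L^{J+1}(2\rho)^J\le D^{-2}.$$

Because $h\cdot d=\sum a_kh(u_k)$, Newton's interpolation formula gives

$$h\cdot d=\sum_{i\in\mathbb I_r}h[u_0,\dots,u_i]\,d_i,\qquad d_i=\Big(\prod_{l<i}(x-u_l)\Big)\cdot d,\qquad|d_i|\le2^i\operatorname{amp}(d).\tag{8}$$

Each divided difference is the Cauchy integral of $h(x)/\prod_{l\le i}(x-u_l)$ over $\partial\mathcal U$. This boundary has length at most $2\pi r\rho$ and is at distance at least $\rho$ from every node. So each divided difference is at most $r\rho^{-r}D^{-2}$, and

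$$|h\cdot d|\le r4^rD^{-1+4r/J}\le1/10.\qquad∎$$

**Lemma 6.** *Let $d,d'\in\mathcal E_r(\mathbb T)$ satisfy $|d[n]-d'[n]|\le1$ on $\mathbb I_{2r}$, and let $\operatorname{amp}(d)>D/2$. Then some node of $d'$ lies within $\Delta=16D^{-1/r^2}$ of a node of $d$.*

*Proof.* Suppose not, so that in particular $\Delta<2$. Let $\mathsf S$ be the forward shift. Let $U$ and $U'$ be the monic polynomials of degree $r$ whose roots are the nodes of $d$ and $d'$.

Take a complex sequence $\psi$ with $U(\mathsf S)\psi=0$ and a node $u'$ of $d'$. Put $\psi'=(\mathsf S-u')\psi$, which $U(\mathsf S)$ also annihilates. Write $U(x)=U(u')+(x-u')q(x)$. The $r$ coefficients of $q$ are at most $2^r$ in modulus, and $|U(u')|\ge\Delta^r$. Hence

$$|\psi[0]|\le r2^r\Delta^{-r}\operatorname{amp}(\psi').$$

Since $|\psi[n+1]|\le|\psi[n]|+|\psi'[n]|$, we obtain $\operatorname{amp}(\psi)\le(4/\Delta)^r\operatorname{amp}(\psi')$.

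Start from $\psi=d$ and apply this once for each node of $d'$. The final sequence is $U'(\mathsf S)d=U'(\mathsf S)(d-d')$, whose amplitude is at most $2^r$. Thus $\operatorname{amp}(d)\le(4/\Delta)^{r^2}2^r\le D/2$, a contradiction. ∎

### E. Proof of Theorem 1

Choose a moderate $\kappa\le a_0/6$ so small that

$$C_1(6\kappa)^{1/4}L(D)\le\frac{\log D}{4r^2}\qquad\text{for all }D\ge2.$$

This is possible because $L(D)/\log D$ is bounded by a moderate number. In particular, $\kappa$ does not depend on $D$.

Next choose a power of two $D_0$, with $\log D_0$ moderate and sufficiently large. We require that Lemmas 3 and 5 hold for all $D\ge D_0$, and that $L_0=L(D_0)$ satisfies $\kappa^2L_0\ge1$.

**i) Deleting the ghosts.** Let $D\ge D_0$ be a power of two. Call $d\in\mathcal E_r(\Omega_1)$ a *$D$-ghost* if

$$D/2<\operatorname{amp}(d)\le D,\qquad\sum_{n\in\mathbb I_L}\langle d[n]\rangle^2\le\kappa^2L.$$

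Its *fold pattern* $z\in\mathbb Z^L$ is obtained by rounding $d$ on $\mathbb I_L$. For some $X$ from Lemma 5,

$$\|z\|_X^*\le\|d\|_X^*+\|z-d\|_2\le2\kappa\sqrt L.$$

By Lemma 3, the lattice $\mathbb Z^L$ with norm $e\|\cdot\|_X^*$ satisfies the hypothesis of Lemma 4. Taking $a=6\kappa$, each $X$ accounts for at most $D^{1/(4r^2)}$ patterns. There are therefore at most $D^{1/(2r^2)}$ patterns in all.

For each pattern, fix one $D$-ghost that produces it, and delete the closed $16D^{-1/r^2}$-neighborhoods of its $r$ nodes. Do this for every power of two $D\ge D_0$. For a suitable choice of $D_0$, the deleted measure is at most

$$\sum_D16rD^{-1/(2r^2)}\le\gamma/2.$$

Let $\Omega$ be what remains of $\Omega_1$. Then $\mu(\Omega)\ge1-\gamma$. Two ghosts with the same pattern differ by at most $1$ on $\mathbb I_L$. By Lemma 6, $\mathcal E_r(\Omega)$ contains no $D$-ghost for any of these $D$.

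**ii) A local bound.** We claim that each $d\in\mathcal E_r(\Omega)$ has a length $L'\le L\big(\max(D_0,2\operatorname{amp}(d))\big)$ with

$$\frac1{L'}\sum_{n\in\mathbb I_{L'}}\langle d[n]\rangle^2\ge c_1\min(1,d[0]^2),\qquad c_1=\frac1{16L_0}.\tag{9}$$

If $\operatorname{amp}(d)>D_0$, this follows from step i), since $\kappa^2\ge c_1$.

Otherwise, take $D=D_0$ and $L'=L_0$, and let $z$ be the rounding of $d$. If $z=0$, the sum in (9) is at least $d[0]^2$. If $z\ne0$, Lemmas 3 and 5 give

$$e^{-1}\le\|z\|_X^*\le\tfrac1{10}+\|z-d\|_2,$$

so the sum is at least $1/16$.

**iii) Many samples are large.** Let $d=g-g'\in\mathcal E_r(\Omega)$ and $S=\|d\|_\infty\le A$. We may assume that $S>0$. For $C_0$ large, the bound $N\ge Q\log A$ implies

$$N\ge32r^2,\qquad L(\max(D_0,2A))\le N/4.$$

After reversing time if necessary, $|d[n_0]|=S$ for some $n_0<N/2$.

Put $\ell=\lfloor N/(4r)\rfloor\ge4r$. Halász [21] proved that there is a polynomial $P$ of degree at most $\ell$ with $P(0)=1$, $P(1)=0$ and $|P|\le e^{2/\ell}$ on $\mathbb T$. The polynomial $H(x)=\prod_kP(\overline{u_k}x)$ vanishes at every node of $d$, and

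$$H_0=1,\qquad\sum_{i\ge1}|H_i|^2\le e^{4r/\ell}-1\le8r/\ell.$$

Since $\sum_iH_id[n_0+i]=0$, Cauchy–Schwarz gives

$$\sum_{i=1}^{r\ell}d[n_0+i]^2\ge\frac{S^2\ell}{8r}.$$

Terms below $S^2/(16r^2)$ contribute at most half of this lower bound, and every term is at most $S^2$. So at least $\ell/(16r)\ge N/(128r^2)$ indices $n<3N/4$ satisfy $|d[n]|\ge S/(4r)$. Call these indices *marked*.

**iv) From local to global.** Apply (9) to the shift of $d$ starting at the first marked index. This produces an interval inside $\mathbb I_N$. Repeat from the first marked index not yet covered. The resulting intervals are disjoint and cover all marked indices. Hence

$$\frac1N\sum_{n\in\mathbb I_N}\langle d[n]\rangle^2\ge c_2\min(\tfrac12,S)^2,\qquad c_2=\frac{c_1}{2048r^4}.$$

Every term is at most $\min(\frac12,S)^2$. So at least $c_2N/2$ indices satisfy $\langle d[n]\rangle\ge\sqrt{c_2/2}\,\min(\frac12,S)$. Since $c_2$ is moderate, (3) follows for $C_0$ large. ∎

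## III. Spectral Estimation under Hardware Distortions

Fix $K,\gamma,\Omega,Q$ as in Theorem 1, and let $A\ge2$ and $N\ge Q\log A$.

### A. Bounded Noise and Outliers

Say that $g'\in\mathcal G$ *fits* the data (2) at level $\varepsilon$ if $|\mathscr M_\lambda(y[n]-g'[n])|>\varepsilon$ for fewer than $N/(2Q)$ indices. The exceptional samples may be arbitrary, and their positions are unknown. They model imperfect folds and other faults.

**Theorem 2.** *Let $g\in\mathcal G$ and $0\le\varepsilon<\lambda/(2Q)$. Suppose that $|w[n]|>\varepsilon$ for fewer than $N/(2Q)$ indices. Then $g$ fits the data at level $\varepsilon$, and every $\widetilde g\in\mathcal G$ that does so satisfies $\|\widetilde g-g\|_\infty\le2Q\varepsilon$.*

*Proof.* The first claim is immediate. Fewer than $N/Q$ indices are exceptional for $g$ or $\widetilde g$, so some index counted in (3) is exceptional for neither. At that index,

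$$Q^{-1}\min(\lambda,\|\widetilde g-g\|_\infty)\le2\varepsilon<\lambda/Q.\qquad∎$$

In particular, $O(\log(K/\gamma))$ bits per sample suffice for every dynamic range.

### B. One-Bit Samples at Any Noise Level

Now suppose that only the signs

$$y[n]=\operatorname{sgn}\mathscr M_\lambda\big(g[n]+w[n]+\xi[n]\big)$$

are recorded. The dithers $\xi[n]$ are known and uniform on $[-\lambda,\lambda)$. The noise is $w[n]\sim\mathcal N(0,\sigma^2)$, and all these variables are independent. Put $\chi=e^{-\pi^2\sigma^2/(2\lambda^2)}$. The noise level $\sigma$ may exceed $\lambda$.

**Theorem 3.** *Let $0<\alpha,p<1$ and*

$$N\ge\frac{CQ^8}{\chi^2\alpha^4}\log\frac{AQ}{\alpha\chi p}.$$

*There is an estimator such that, for every $g\in\mathcal G$, we have $\|\widetilde g-g\|_\infty\le\alpha\lambda$ with probability at least $1-p$.*

*Proof.* Normalize $2\lambda=1$ and define the score

$$\Phi(g')=\frac1N\sum_ny[n]\sin2\pi(g'[n]+\xi[n]).$$

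Integrating over the dither and then over the noise gives

$$\overline\Phi(g'):=\mathbb E\,\Phi(g')=\frac{2\chi}{\pi N}\sum_n\cos2\pi(g'[n]-g[n]).$$

Put $t=\chi\alpha^2/(4Q^3)$. Since $1-\cos2\pi x\ge8\langle x\rangle^2$, Theorem 1 shows that

$$\overline\Phi(g')\le\overline\Phi(g)-4t\qquad\text{whenever }g'\in\mathcal G\text{ and }\|g'-g\|_\infty\ge\alpha/2.\tag{10}$$

Apply (8) with $h=x^n$ and $K$ nodes. This expresses each member of $\mathcal G$ through its $K$ nodes and $K$ complex numbers of modulus at most $2^KA$. Each divided difference is a sum of at most $N^K$ monomials of degree below $N$. So the parametrization is Lipschitz with constant at most $A(2N)^{CK}$. It follows that $\mathcal G$ contains a $t/(2\pi)$-net $\mathcal G'$ for $\|\cdot\|_\infty$ with

$$\log\#\mathcal G'\le CK^2\log(AN/t).$$

Let $\widetilde g$ maximize $\Phi$ over $\mathcal G'$. By Hoeffding's inequality, $|\Phi-\overline\Phi|\le t$ on $\mathcal G'$, except with probability at most $2\,\#\mathcal G'\,e^{-Nt^2/2}\le p$. Some net point has $\overline\Phi$-value at least $\overline\Phi(g)-t$. Hence $\overline\Phi(\widetilde g)\ge\overline\Phi(g)-3t$, and (10) completes the proof. ∎

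### C. Arbitrary Frequencies and a Random Clock

The set $\Omega$ constrains each node separately. One random parameter therefore handles all the tones, even when they are harmonically related or closely spaced.

**Theorem 4.** *Let $g$ in (1) be real, with distinct nonzero frequencies, nonzero coefficients and $\sup_t|g(t)|\le A\lambda$. Take any $T_0\ge2\pi/\min_k|\omega_k|$, and draw $T$ uniformly from $[T_0,2T_0]$. With probability at least $1-2K\gamma$, both statements below hold.*

1. *For every delay $T_d$, the sequences $g(nT)$ and $g(nT+T_d)$ belong to $\mathcal G$. Theorems 2 and 3 therefore apply to each.*
2. *Let $0<T_d<\pi/\max_k|\omega_k|$. If each of the two modulo streams has fewer than $N/(2Q)$ arbitrary errors and is otherwise exact, then all the $c_k$ and $\omega_k$ can be recovered exactly.*

*Proof.* **i) Range Unfolding.** The phase $\omega_kT$ is uniform on an interval of length at least $2\pi$. So $u_k$ has density at most $2$ with respect to $\mu$, and $\Pr(u_k\notin\Omega)\le2\gamma$. A union bound gives the first statement, because a delay changes only the coefficients.

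**ii) Domain Unfolding.** This step is as in [2]. Theorem 2 with $\varepsilon=0$ recovers both streams exactly. The nodes are almost surely distinct, and $N\ge2K$. Prony's method then gives $u_k$, $c_k$ and $c_ke^{\jmath\omega_kT_d}$. The ratio of the last two determines $\omega_k$, since $|\omega_k|T_d<\pi$. ∎

Taking $\gamma=p/(2K)$ gives failure probability at most $p$, with $Q$ polynomial in $K/p$. None of the constants depends on $T_0$, so the clock may be arbitrarily slow.

With noise, our error bounds concern the unfolded samples. The resulting frequency errors depend on the node separation, the amplitudes and $T_d$, as they would for an ADC that never saturates.

## IV. Limits of the Guarantees

**The order $\log A$ is necessary.** Fix $K$ distinct nodes, closed under conjugation, and let $N\ge K$. The first $K$ samples of a real signal with these nodes can be prescribed freely. Moreover, $\sum|c_k|\le A_0\max_{n<K}|g[n]|$ for a constant $A_0$ depending on the nodes.

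Prescribing these samples in $\lambda\mathbb Z$ gives at least $(A/A_0)^K$ signals with peak at most $A\lambda$, pairwise at least $\lambda$ apart. Cut $[-\lambda,\lambda)$ into $\lfloor2Q\rfloor+1$ equal cells. If (3) holds, the folded signals produce different strings of cells. Hence

$$N\ge\frac{K\log(A/A_0)}{\log(2Q+1)}.$$

The same count applies to any scheme that distinguishes these signals using a bounded number of bits per sample.

**Some frequencies must be excluded, even with several thresholds.** If $u$ is a root of unity, then $d[n]=a\operatorname{Re}u^n$ takes finitely many values. Fix any finite list of thresholds and any $\varepsilon>0$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $a$ for which every folded sample, in every channel, has modulus at most $\varepsilon$. No record length separates this signal from zero under adversarial noise of level $\varepsilon$.

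For $u=1$ and two thresholds, some $a\in2\lambda_0\mathbb Z$ with $0<a\le2\lambda_0\lceil2\lambda_1/\varepsilon\rceil$ already has this property. This is the $O(\lambda/A)$ limit on sample-by-sample unfolding mentioned in Section I.

**The constant $Q$ must grow polynomially with $K$.** Suppose that the conclusion of Theorem 1 holds for some $Q$ and some $\Omega$ with $\mu(\Omega)>1/2$. Let $K\ge4$ and $j=\lfloor K/2\rfloor-1$. The points of $\Omega$ whose conjugates also lie in $\Omega$ have an accumulation point $u$. Divided differences at $j+1$ such points near $u$ show that

$$d[n]=\frac\lambda2\binom nj\binom{N-1}j^{-1}\operatorname{Re}u^{\,n-N+1}$$

is a limit on $\mathbb I_N$ of members of $\mathcal G$. It has $\|d\|_\infty=\lambda/2$ and $|d[n]|\le\frac\lambda2\big(n/(N-1)\big)^j$. Apply (3) against the zero signal, pass to the limit, and let $N\to\infty$. This gives $1/Q\le1-Q^{-1/j}$, and therefore

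$$Q\log Q\ge\lfloor K/2\rfloor-1.$$

## V. Conclusion

For sums of sinusoids whose aliased frequencies avoid a small fixed set, a modulo ADC of fixed quality has unlimited dynamic range. Each further bit of range costs a bounded number of samples, while the tolerated noise and outlier fraction stay the same. A second threshold is not needed for this, and a slow random clock avoids the exceptional set with high probability.

Three problems remain open. The first is an efficient decoder with the same tolerance. The second is the true dependence on $K$, since our exponent $C_0$ is large. The third is a simple arithmetic description of the admissible frequencies, which we obtain here by deleting neighborhoods at every amplitude scale.

## References

[1] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839.

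[2] R. Guo, Y. Zhu and A. Bhandari, "Sub-Nyquist USF spectral estimation: $K$ frequencies with $6K+4$ modulo samples," *IEEE Trans. Signal Process.*, vol. 72, 2024. arXiv:2409.16472.

[3] A. Bhandari, F. Krahmer and R. Raskar, "Unlimited sampling of sparse sinusoidal mixtures," *Proc. IEEE ISIT*, 2018.

[4] Q. Zhang, J. Zhu, F. Qu and D. W. Soh, "Line spectral estimation via unlimited sampling," arXiv:2210.15811.

[5] G. Shtendel and A. Bhandari, "Unlimited sampling of multiband signals: Single-channel acquisition and recovery," arXiv:2510.27110.

[6] R. Guo and A. Bhandari, "Asynchronous multi-channel USF: Modified CRT for modulo unfolding," arXiv:2606.21012.

[7] G. Guo and X.-G. Xia, "Exact dynamic range–robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors," arXiv:2609.22615.

[8] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425.

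[9] O. Ordentlich and U. Erez, "Integer-forcing source coding," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[10] E. Romanov and O. Ordentlich, "Spiked covariance estimation from modulo-reduced measurements," *Proc. AISTATS*, 2022. arXiv:2110.01150.

[11] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] C. Pisot, "La répartition modulo 1 et les nombres algébriques," *Ann. Scuola Norm. Sup. Pisa*, vol. 7, 1938.

[13] Y. Peres, W. Schlag and B. Solomyak, "Sixty years of Bernoulli convolutions," in *Fractal Geometry and Stochastics II*, Birkhäuser, 2000.

[14] K. Mahler, "An inequality for the discriminant of a polynomial," *Michigan Math. J.*, vol. 11, 1964.

[15] P. E. Blanksby and H. L. Montgomery, "Algebraic integers near the unit circle," *Acta Arith.*, vol. 18, 1971.

[16] D. R. Grayson, "Reduction theory using semistability," *Comment. Math. Helv.*, vol. 59, 1984.

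[17] C. Bachoc, O. Serra and G. Zémor, "An analogue of Vosper's theorem for extension fields," *Math. Proc. Cambridge Philos. Soc.*, vol. 163, 2017.

[18] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Ann. of Math.*, vol. 199, 2024.

[19] B. Letwin, V. Reis and T. Rothvoss, "Strongly log-concave measures and lattices," arXiv:2610.29238.

[20] G. Pisier, "A new approach to several results of V. Milman," *J. Reine Angew. Math.*, vol. 393, 1989.

[21] G. Halász, "On the first and second main theorem in Turán's theory of power sums," in *Studies in Pure Mathematics*, Birkhäuser, 1983.
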